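# A FINITE DESCENT PROOF OF MANGASARIAN'S UNIQUENESS THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian showed that a solution of a linear program is unique exactly when it stays optimal under all sufficiently small changes of the cost vector. We prove this by finitely many straight-line moves inside the feasible region. The proof uses no duality, no compactness, no cone of feasible directions and no theory of extreme points. No boundedness, rank or nondegeneracy assumption is made. A short self-contained proof of his full list of ten equivalent conditions is included.

&nbsp;

This note gives a simpler proof of the perturbation criterion for uniqueness in linear programming, Theorem 1 of Mangasarian [8]. The original proof applies Motzkin's theorem of the alternative to a combined primal-dual system and then transforms the resulting multipliers in several stages. Mangasarian and Meyer [9] went on to nonunique solutions and nonlinear perturbations, and Szilágyi [10] gave further criteria based on strict complementarity.

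The simplest earlier proof that we know, and the closest work, is that of Lahiri [7]. It replaces the program by a homogeneous one on the cone of feasible directions, normalizes a sequence of improving directions, extracts a limit by the Bolzano–Weierstrass theorem, and transfers the conclusion back. Another familiar argument compares the solution with the other vertices, as Friedlander [3] does for 0/1 polytopes. For a general feasible region that argument also needs the extreme rays, and it rests on the Minkowski–Weyl representation theorem.

Our proof of Theorem 1 needs none of these tools. We pick one *arbitrary* competing feasible point for each possible set of active constraints, and we make the perturbation so small that the solution still beats these finitely many competitors. Starting near the solution, we move directly away from the competitor with the same active constraints until a new constraint becomes active. Each move lowers the perturbed cost, and the moves can end only at the solution. Moving until a new constraint becomes active is an old device. It is the usual way of reaching a vertex (see Forsgren and Wright [2]), and it appears in the proofs about cones by Kaibel [5] and Kager [4]. What we have not seen elsewhere is its use with arbitrary competitors to prove the criterion directly.

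Theorem 2 is Mangasarian's list of ten equivalent conditions. Several of them assert that multipliers exist, and for these we use Farkas' lemma, which we prove. For that theorem we claim only a shorter arrangement of known ideas. The proof of Theorem 1 does not depend on it.

The program under study is

$$\text{Minimize } p^Tx \quad\text{subject to}\quad Ax=b,\quad Cx\ge d, \tag{1}$$

where $A$ and $C$ are real matrices of sizes $m\times n$ and $k\times n$. Its dual is

$$\text{Maximize } b^Tu+d^Tv \quad\text{subject to}\quad A^Tu+C^Tv=p,\quad v\ge 0. \tag{2}$$

Vector inequalities, weak or strict, hold in every component. We write $X$ for the feasible region of (1) and $C_i$ for row $i$ of $C$. The *active set* of a point $x\in X$ is $\{i\mid C_ix=d_i\}$.

**Theorem 1** (Mangasarian) *Let $\bar x$ solve (1). Then $\bar x$ is the only solution if and only if for every $q\in R^n$ there is an $\varepsilon>0$ such that $\bar x$ solves*

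$$\text{Minimize } (p+\varepsilon q)^Tx \quad\text{subject to}\quad x\in X. \tag{3}$$

*Moreover, if $\bar x$ is the only solution of (1), then it is the only minimizer of $c^Tx$ over $X$ for every $c$ in some neighborhood of $p$.*

**Proof** Suppose that the perturbation condition holds and that $\hat x$ solves (1). Taking $q=\bar x-\hat x$ gives $0\le(p+\varepsilon q)^T(\hat x-\bar x)=-\varepsilon q^Tq$, so $\hat x=\bar x$.

It remains to prove the last assertion, which contains the converse. Let $\bar x$ be the only solution. For each active set that occurs in $X\setminus\{\bar x\}$, choose one point of $X\setminus\{\bar x\}$ having it. The chosen points form a finite set $Z$, and $p^T\bar x<p^Tz$ for each $z\in Z$. Hence, for every $c$ close enough to $p$, the inequalities

$$p^Tx<p^Tz\quad\text{and}\quad c^Tx<c^Tz\qquad\text{for all } z\in Z \tag{4}$$

hold at $x=\bar x$. Fix such a $c$, and let $x\in X\setminus\{\bar x\}$. We must show that $c^T(x-\bar x)>0$. Moving $x$ toward $\bar x$ does not change the sign of this number, so we may assume that $x$ satisfies (4).

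Let $z\in Z$ have the same active set as $x$. Along the ray $x+t(x-z)$, $t\ge0$, the equations and the active inequalities continue to hold with equality, and by (4) both costs strictly decrease. The ray cannot stay in $X$, because $p^Tx$ is bounded below there. So we can follow it until, at some $t>0$, a new inequality first becomes active. The point reached is feasible, still satisfies (4), and has a smaller value of $c^Tx$ and a larger active set.

This move can be repeated as long as the current point differs from $\bar x$. The active set can grow at most $k$ times, so we arrive at $\bar x$. Hence $c^T\bar x<c^Tx$. □

The criterion for the dual variables follows at once.

**Corollary 1** *A solution $(\bar u,\bar v)$ of (2) is the only one if and only if for every $(g,h)\in R^{m+k}$ there is an $\varepsilon>0$ such that it still solves (2) when $(b,d)$ is replaced by $(b+\varepsilon g,\,d+\varepsilon h)$.*

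**Proof** Problem (2) has the form (1) in the variables $(u,v)$, with cost vector $-(b,d)$. □

We turn to the other characterizations. The multipliers in them come from the following classical lemma. Its inductive proof is of the kind given by Komornik [6] and Bartl [1], and is included so that no result on linear inequalities has to be quoted.

**Lemma** (Farkas) *Let $E$ and $G$ be matrices with $n$ columns, and let $s\in R^n$. If $s^Ty\ge0$ whenever $Ey=0$ and $Gy\ge0$, then $s=E^Tu+G^Tv$ for some $u$ and some $v\ge0$.*

**Proof** We use induction on the number of rows of $G$, for all $E$ at once. If $G$ has no rows, then $s$ is orthogonal to the null space of $E$, and so lies in its row space.

Otherwise let $g^T$ be the last row of $G$, and let $H$ consist of the other rows. If the hypothesis holds with $H$ in place of $G$, induction finishes the proof. If it does not, some $w$ satisfies $Ew=0$, $Hw\ge0$ and $s^Tw<0$, and the hypothesis for $G$ forces $g^Tw<0$. The hypothesis remains true when the row $g^T$ is moved from $G$ to $E$. By induction, $s=E^Tu+H^Tv+\tau g$ with $v\ge0$ and $\tau$ real. Then $0>s^Tw\ge\tau g^Tw$, so $\tau>0$. □

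Let $\bar x$ solve (1), and let $J$ be its active set. An index set used as a subscript selects the corresponding rows or components, and it may be empty. Put

$$D=\{y\mid Ay=0,\ C_Jy\ge0\}.$$

If $x\in X$, then $x-\bar x\in D$. If $y\in D$, then $\bar x+ty\in X$ for small $t>0$, and therefore $p^Ty\ge0$. By the Lemma, (2) has a feasible point whose $v$ vanishes outside $J$. Every feasible point of (2) has objective value $p^T\bar x-v^T(C\bar x-d)$. So the solutions of (2) are exactly its feasible points whose $v$ vanishes outside $J$. Fix any solution $(\bar u,\bar v)$ of (2), and split $J$ into

$$K=\{i\mid \bar v_i>0\},\qquad L=J\setminus K.$$

**Theorem 2** (Mangasarian) *For a solution $\bar x$ of (1), with $J$, $K$ and $L$ as above, the following conditions are equivalent.*

(i) *Problem (1) has no solution other than $\bar x$.*

(ii) *For every $q\in R^n$, the point $\bar x$ solves (3) for some $\varepsilon>0$.*

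(iii) *Only $y=0$ satisfies $Ay=0$, $C_Jy\ge0$, $p^Ty\le0$.*

(iv) *Only $y=0$ satisfies $Ay=0$, $C_Ky=0$, $C_Ly\ge0$.*

(v) *The matrix $[A^T\ C_K^T\ C_L^T]$ has rank $n$, and no $y$ satisfies $Ay=0$, $C_Ky=0$, $C_Ly\ge0$, $C_Ly\ne0$.*

(vi) *For all $a,r,h$, the set $\{x\mid Ax=a,\ C_Kx=r,\ C_Lx\ge h\}$ is empty or bounded.*

(vii) *For every $q\in R^n$ there are $\varepsilon>0$, $u$ and $v_J\ge0$ with $A^Tu+C_J^Tv_J=p+\varepsilon q$.*

(viii) *Every $s\in R^n$ can be written as $A^Tu+C_K^Tv_K+C_L^Tv_L$ with $v_L\ge0$.*

(ix) *Every $s\in R^n$ can be written as $A^Tu+C_K^Tv_K+C_L^Tv_L$ with $v_L>0$.*

(x) *The matrix $[A^T\ C_K^T\ C_L^T]$ has rank $n$, and $A^Tu+C_K^Tv_K+C_L^Tv_L=0$ for some $u$, $v_K$ and $v_L$ with $v_L>0$.*

**Proof** For $y\in D$ we have $p^Ty=\bar v_K^TC_Ky$, where $\bar v_K>0$. Thus one cone has two descriptions:

$$N=\{y\mid Ay=0,\ C_Jy\ge0,\ -p^Ty\ge0\}=\{y\mid Ay=0,\ C_Ky=0,\ C_Ly\ge0\}. \tag{5}$$

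We show that every condition is equivalent to $N=\{0\}$.

*Conditions* (i)–(v). Both (iii) and (iv) state that $N=\{0\}$. So does (v), whose two parts exclude the nonzero $y\in N$ with $C_Ly=0$ and with $C_Ly\ne0$ respectively. If $x$ solves (1), then $x-\bar x\in N$. If $y\in N$, then $\bar x+ty$ solves (1) for small $t>0$. This settles (i), and Theorem 1 settles (ii).

*Each of* (vi)–(x) *implies* $N=\{0\}$. Under (vi) the cone $N$ is bounded, so it is $\{0\}$. For the other conditions, let $y\in N$ and multiply the relevant equation by $y^T$.

- In (vii) take $q=-y$. Then $0\le v_J^TC_Jy=p^Ty-\varepsilon y^Ty\le-\varepsilon y^Ty$, so $y=0$.
- In (viii) or (ix) take $s=-y$. Then $0\le v_L^TC_Ly=-y^Ty$, so $y=0$.
- In (x) we get $v_L^TC_Ly=0$. Hence $C_Ly=0$, and the rank condition gives $y=0$.

*If* $N=\{0\}$, *then* (vi)–(x) *hold.* With either system in (5), the hypothesis of the Lemma now holds for every $s$. The first system, with $s=p+q$, gives

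$$(1+\lambda)p+q=A^Tu+C_J^Tv_J,\qquad \lambda\ge0,\quad v_J\ge0,$$

and division by $1+\lambda$ yields (vii). The second system gives (viii).

Let $e$ be a vector of ones. Applying (viii) to $s-C_L^Te$ and adding $e$ to $v_L$ yields (ix). Condition (ix) implies the rank condition in (x), and its case $s=0$ is the rest of (x).

Finally, the representation of $s$ in (viii) gives $s^Tx\ge u^Ta+v_K^Tr+v_L^Th$ throughout the set in (vi). Taking for $s$ the coordinate vectors and their negatives shows that this set is bounded. □

**Remark 1** The choice of $q$ in the first paragraph of the proof of Theorem 1 is the usual one [7, 8]. In the proof of Theorem 2, the substitutions $q=-y$, $s=-y$ and $s=p+q$ come from [8]. The saving in that proof comes from the identity (5). It lets the Lemma replace the separate appeals in [8] to Motzkin's theorem, Tucker's theorem and the duality theorem.

**Remark 2** The proof of Theorem 1 gives an explicit neighborhood. Suppose that $\bar x$ is the only solution and that $X\ne\{\bar x\}$. All that was required of $c$ is that $c^T\bar x<c^Tz$ for every $z\in Z$. However $Z$ was chosen, this holds whenever

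$$\|c-p\|_\infty<\min_{z\in Z}\frac{p^T(z-\bar x)}{\|z-\bar x\|_1}.$$

**Remark 3** The compactness proof and the vertex proof can also be written briefly, once the Bolzano–Weierstrass theorem or the representation theorem is granted. The proof of Theorem 1 is simpler in that it rests on no such theorem and never leaves the original program. It uses only arithmetic and the comparison of finitely many numbers, and the proof of Theorem 2 adds only elementary linear algebra. Both proofs therefore hold unchanged over the rationals or any other ordered field, with neighborhoods and boundedness understood coordinatewise.
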